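# Limits on the Linear Classification of Neural Manifolds with Arbitrarily Correlated Centroids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replica theory predicts that homogeneous correlations between the centroids of neural manifolds lower the capacity for linear classification. Here, we ask whether some other pattern of centroid correlations could raise it. We prove that none can, for points at every nonnegative margin and for manifolds of any shape and dimension whose radius is at most half the centroid norm. In particular, Gardner's capacity is the maximum over all correlation matrices. For points, we also extend the duality between correlations and geometry to an inequality valid for every correlation matrix. In it, the nuclear norm of the centroid matrix acts as an effective centroid norm.

*Introduction:* The number of objects that a linear readout can classify depends on how their representations are arranged. Cover [1] and Gardner [2] determined this capacity for points, and Gardner's formula has since been proved [3, 4]. The theory was later extended to randomly oriented manifolds [5] and to centroids with low-rank correlations [6]. Wakhloo, Sussman, and Chung [7] then obtained a replica formula for an arbitrary covariance tensor. They solved it for spheres whose centroids share a single correlation coefficient $\psi$, and found a duality: the correlations have the same effect as multiplying the centroid norms by $\sqrt{1-\psi}$.

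This solution describes one curve in the space of correlation matrices. Classes can also be anticorrelated, clustered, or arranged in a hierarchy, and one might hope that a well-designed structure would outperform independent centroids. Earlier calculations concern particular ensembles, such as correlated pairs [8] and rotationally invariant pattern matrices [9]. To our knowledge, the optimization over all correlation matrices has not been considered, even for points.

Two features make the answer delicate. First, a correlation that hinders one labeling helps another, and the two effects cancel to first order. Second, for points at zero margin they cancel exactly, since Cover's theorem gives a capacity of 2 for every correlation matrix. A general comparison must therefore become an identity in that limit.

In this Letter, we prove such a comparison, measure the loss of capacity by the nuclear norm, and show that the resulting bounds govern the actual probability of separation. Complete proofs are in the Supplementary Material (SM). They do not use the replica method.

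*Problem statement:* We use the model of [7]. There are $P$ manifolds $M^\mu=\{u_0^\mu+\sum_{i=1}^K s_iu_i^\mu: s\in\mathcal S\}$ in $\mathbb R^N$, with independent uniform labels $y_\mu=\pm1$. They are separable at margin $\kappa\ge0$ if some $w$ with $\|w\|^2=N$ satisfies $y_\mu\langle w,x\rangle\ge\kappa$ for all $\mu$ and all $x\in M^\mu$.

The centroids are centered Gaussian vectors, independent and identically distributed across neurons, with $\mathbb E\langle u_0^\mu,u_0^\nu\rangle=C_{\mu\nu}$. Here $C$ is any positive definite matrix with unit diagonal. The axes are $\mathcal N(0,N^{-1}\mathbb 1)$, independent of each other and of the centroids. The shape $\mathcal S\subset\mathbb R^K$ is compact and convex, contains the origin, and has radius $r=\max_{s\in\mathcal S}\|s\|$. Convexity is no restriction, since taking convex hulls preserves separability. Points correspond to $\mathcal S=\{0\}$.

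Choose unit vectors $a_1,\dots,a_P$ with Gram matrix $C$. Let $g$ be a standard Gaussian vector in the same space, and let $T^\mu\in\mathbb R^K$ be standard Gaussian vectors, all independent. After a linear change of variables, the capacity formula of [7, Eq. (5)] reads

$$\frac1{\alpha_{cor}(\kappa)}=\frac{\mathbb E D}{P},\qquad D=\min_{V\in\mathcal F}\Big\{\|V^0+g\|^2+\sum_{\mu=1}^P\|V^\mu+T^\mu\|^2\Big\},\tag{1}$$

where $\mathcal F$ is the set on which $y_\mu\langle a_\mu,V^0\rangle+\min_{s\in\mathcal S}\langle V^\mu,s\rangle\ge\kappa$ for every $\mu$. We take Eq. (1) as the definition of $\alpha_{cor}$ at each finite $P$, and relate it to separability below. For $C=\mathbb 1$ it is the capacity $\alpha_M$ of uncorrelated manifolds [5]. For uncorrelated points it is Gardner's formula,

$$\frac1{\alpha_{point}(\kappa)}=\mathbb E(\zeta+\kappa)_+^2,\qquad\zeta\sim\mathcal N(0,1).\tag{2}$$

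Our question is whether $\alpha_{cor}$ can exceed $\alpha_M$.

*The capacity of correlated points:* Two measures of correlation enter the answer. Keep each vector independently with probability $1/2$, and let $\sigma_\mu$ be the distance from $a_\mu$ to the span of the other retained vectors. An overline denotes the average over this choice and over $\mu$. Also let

$$\omega=\frac1P\operatorname{tr}C^{1/2}\tag{3}$$

be the normalized nuclear norm of the matrix with columns $a_\mu$. We have $\overline\sigma\le\omega\le1$ (SM, Lemma 2), and $\omega=1$ only for $C=\mathbb 1$.

Our main result is that for points, for all $P$, $C$, and $\kappa\ge0$,

$$\frac1{\alpha_{cor}(\kappa)}-\frac1{\alpha_{point}(\kappa)}\ \ge\ \sqrt{\frac2\pi}\,\kappa\Big(\overline{\sigma^{-1}}-1\Big)\ \ge\ \sqrt{\frac2\pi}\,\kappa\Big(\frac1\omega-1\Big).\tag{4}$$

At any positive margin, therefore, every correlation strictly lowers the capacity. The first inequality is exact to first order in $\kappa$ for every $C$.

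The proof parametrizes a labeling by its set of support vectors at zero margin, which is a uniformly random subset. The correlation between the fields of two patterns changes sign when both enter this subset. This cancellation lets us evaluate a trial solution at positive margin without any assumption on the spectrum of $C$.

*Comparison with Gaussian correlation inequalities:* With $H_\mu=\{V:\langle a_\mu,V\rangle\ge\kappa\}$, Eq. (4) implies

$$\mathbb E_{y,g}\operatorname{dist}^2\Big(g,\bigcap_\mu y_\mu H_\mu\Big)\ \ge\ \sum_\mu\mathbb E_g\operatorname{dist}^2(g,H_\mu).\tag{5}$$

The closest result we know goes in the opposite direction. Courtade [10] recently proved an analogue of Royen's inequality [11]: the mean squared distance is *sub*additive under intersections of symmetric convex sets, and more generally of convex sets onto which $g$ has a mean-zero projection. Half-spaces fail this centering condition. Equation (5) shows that reflecting them at random produces *super*additivity.

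*The duality for general correlations:* For homogeneous correlations, $\omega\to\sqrt{1-\psi}$ as $P\to\infty$. The duality of [7] for points can thus be written as $\alpha_{cor}(\kappa)=\alpha_{point}(\kappa/\omega)$. For arbitrary $C$, with $\hat\kappa=\kappa/\omega$, we prove

$$\frac1{\alpha_{cor}(\kappa)}\ \ge\ \max\Big\{\frac12\Big(1+\sqrt{\tfrac2\pi}\,\hat\kappa\Big)^2,\ \frac12+\hat\kappa^2\Big\}\ \ge\ \frac{3}{4\,\alpha_{point}(\hat\kappa)}.\tag{6}$$

The ratio of the middle expression to $1/\alpha_{point}(\hat\kappa)$ tends to one both as $\hat\kappa\to0$ and as $\hat\kappa\to\infty$. Among large matrices with a given nuclear norm, homogeneous correlations are therefore asymptotically the least harmful at small and at large margins. At every margin they are within a factor $4/3$ of the best.

*Manifolds of general shape:* For every shape with $r\le1/2$, in any dimension $K$ and at any $\kappa\ge0$, we prove

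$$\frac1{\alpha_{cor}(\kappa)}\ \ge\ \frac1{\alpha_M(\kappa)}+c(\mathcal S,\kappa)\,(1-\omega).\tag{7}$$

The constant is explicit and does not depend on $P$ or $C$. It is positive except in Cover's case of points at zero margin. The radius condition covers the regime $r\sim K^{-1/2}$, in which high-dimensional spheres have a capacity of order one [5].

For larger radii we prove only the weaker bound

$$\frac1{\alpha_{cor}(\kappa)}\ \ge\ \frac1{\alpha_M(\kappa)}-2(1-\omega).\tag{8}$$

Spheres with $r>1/2$ have $1/\alpha_M$ at least of order $K$, so any relative gain for them is $O(1/K)$.

*Application to the separability threshold:* When $C$ is nearly singular, $D$ need not concentrate, and a bound on its mean does not by itself rule out separation. We show that the bounds apply nonetheless. Let $L(\omega)$ be any of the lower bounds on $1/\alpha_{cor}$ in terms of $\omega$ in Eqs. (4) and (6)–(8), for a shape to which it applies. If $\kappa>0$, $P\to\infty$, and $\limsup\omega\le\omega_*\in(0,1]$, then

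$$\limsup\frac NP<L(\omega_*)\quad\Longrightarrow\quad\Pr(\text{separable})\to0.\tag{9}$$

In particular, at a positive margin and a load above Gardner's capacity, correlated points are separable with vanishing probability for every sequence of correlation matrices.

*Discussion:* We have shown that the sign of the centroid effect found in [7] does not depend on the structure of the correlations, for points and for manifolds with $r\le1/2$. The bounds also bear on self-supervised learning. Yerxa et al. [12] train networks by maximizing the nuclear norm of the centroid matrix, an objective motivated by an approximation to the capacity. Equation (6) shows that in the present model a large nuclear norm is necessary for a high capacity at positive margin. This holds for every shape, because each manifold contains its centroid.

Two questions remain open. We expect $\alpha_{cor}\le\alpha_M$ at all radii, and we expect that for points $\alpha_{cor}(\kappa)\le\alpha_{point}(\kappa/\omega)$ without the factor $4/3$. We have proved neither. Our proof of Eq. (7) also requires a common shape and independent axes.

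## References

1. T. M. Cover, IEEE Trans. Electron. Comput. **EC-14**, 326 (1965).
2. E. Gardner, J. Phys. A **21**, 257 (1988).
3. M. Shcherbina and B. Tirozzi, Commun. Math. Phys. **234**, 383 (2003).
4. M. Stojnic, Another look at the Gardner problem, arXiv:1306.3979.
5. S. Chung, D. D. Lee, and H. Sompolinsky, Phys. Rev. X **8**, 031003 (2018).
6. U. Cohen, S. Chung, D. D. Lee, and H. Sompolinsky, Nat. Commun. **11**, 746 (2020).
7. A. J. Wakhloo, T. J. Sussman, and S. Chung, Linear classification of neural manifolds with correlated variability, arXiv:2211.14961.
8. B. López, M. Schröder, and M. Opper, J. Phys. A **28**, L447 (1995).
9. T. Shinzato and Y. Kabashima, J. Phys. A **41**, 324013 (2008).
10. T. A. Courtade, Convex-order minorants and Gaussian correlation inequalities, arXiv:2612.29273.
11. T. Royen, Far East J. Theor. Stat. **48**, 139 (2014).
12. T. Yerxa, Y. Kuang, E. Simoncelli, and S. Chung, Learning efficient coding of natural images with maximum manifold capacity representations, arXiv:2303.03307.
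13. A. Stickney and L. Watson, Math. Oper. Res. **3**, 322 (1978).
14. M. Fiedler, Math. Nachr. **23**, 197 (1961).
15. D. Galicer, O. Ortega-Moreno, and D. Pinasco, Strong polarization and entropy, arXiv:2606.02567.
16. D. Cox, J. Little, and D. O'Shea, *Using Algebraic Geometry*, 2nd ed. (Springer, 2005), Chap. 3.
17. Y. Gordon, Lecture Notes in Math. **1317**, 84 (1988).
18. C. Thrampoulidis, S. Oymak, and B. Hassibi, Proc. Mach. Learn. Res. **40**, 1683 (2015).
19. M. Talagrand, Ann. Probab. **22**, 1576 (1994).

# Supplementary Material

Throughout, $\zeta$ is standard normal, $X=|\zeta|$, and $c_0=\mathbb EX=\sqrt{2/\pi}$. For an odd function $f$, let $f_k$ be its coefficients in the orthonormal Hermite basis. Only odd $k$ occur, and $f_1=\mathbb E[Xf(X)]$. We write

$$\|f\|_\perp^2=\sum_{k\ge3}f_k^2=\mathbb Ef(X)^2-f_1^2 .$$

If $f$ is Lipschitz on $\mathbb R$, then $\operatorname{Var}f'(\zeta)=\sum_{k\ge3}kf_k^2$, so

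$$\|f\|_\perp^2\le\tfrac13\operatorname{Var}f'(\zeta).\tag{S1}$$

## 1. A Comparison for General Shapes and Arbitrary Centroid Correlations

We first write Eq. (1) in dual form. For $\lambda\in[0,\infty)^P$ put $z=\sum_\mu\lambda_\mu y_\mu a_\mu$. The vectors $(z,\lambda_1s^1,\dots,\lambda_Ps^P)$ with $s^\mu\in\mathcal S$ form a closed convex cone $\mathcal C$. Let $o=(o^0,0,\dots,0)$, where $o^0$ is the vector in the span of the $a_\mu$ with $y_\mu\langle a_\mu,o^0\rangle=1$ for all $\mu$. Then $\mathcal F=\kappa o+\mathcal C^*$, where $\mathcal C^*$ is the dual cone. With $\mathbf g=(g,T^1,\dots,T^P)$, Moreau's decomposition gives

$$D=\|\operatorname{proj}_{\mathcal C}(\mathbf g+\kappa o)\|^2=\max_{\lambda\ge0}\Big\{2\langle g,z\rangle-\|z\|^2+2\sum_\mu U(\lambda_\mu,T^\mu)\Big\},\tag{S2}$$

$$U(\lambda,T)=\kappa\lambda+\max_{s\in\mathcal S}\Big[\lambda\langle T,s\rangle-\tfrac12\lambda^2\|s\|^2\Big].$$

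We often suppress the argument $T$. The last maximum is that of a fixed concave function over $\lambda\mathcal S$. Since $\mathcal S$ is convex and contains $0$, the function $U$ is concave and nondecreasing. Also, $U+r^2\lambda^2/2$ is a maximum of convex functions. Hence $U'$ exists and is nonnegative, nonincreasing, and $r^2$-Lipschitz.

Let $\eta(\zeta,T)$ maximize $2\zeta\lambda-\lambda^2+2U(\lambda,T)$ over $\lambda\ge0$. By Eq. (S2), the mean of this maximum is $1/\alpha_M$. The function $\eta$ vanishes for $\zeta\le-U'(0)$. Above that point it solves $\eta=\zeta+U'(\eta)$, and its slope lies in $[(1+r^2)^{-1},1]$. In particular, $0\le\eta\le|\zeta|+\kappa+r\|T\|$. For $x>0$ define

$$p(x,T)=\eta(x,T)-x=U'(\eta(x,T),T),\qquad q(x,T)=\eta(-x,T),$$

and extend both to odd functions of $x$. Let $p(x)$ and $q(x)$ be their averages over $T$, and set

$$m=p-q,\qquad v=p+q,\qquad t=1+m_1=2\,\mathbb E[\zeta\eta]\ge0 .$$

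By the Cauchy–Schwarz inequality,

$$\Delta\equiv\sum_{k\ge3}|p_k^2-q_k^2|\le\|m\|_\perp\|v\|_\perp .\tag{S3}$$

**Claim 1.** *For every shape, every $\kappa\ge0$, and every $C$,*

$$\frac1{\alpha_{cor}}-\frac1{\alpha_M}\ \ge\ \overline{G(\sigma)+tq_1(1-\sigma)-\tfrac12\Delta(1-\sigma^2)},\tag{S4}$$

*where $G(\sigma)=\mathbb E_{X,T}\big[U\big(\eta(X)+t(\sigma^{-1}-1)X\big)-U\big(\eta(X)\big)\big]$.*

*Proof.* Let $I$ be a uniformly random subset of $[P]=\{1,\dots,P\}$, independent of $\mathbf g$. Put $\epsilon_\mu=1$ for $\mu\in I$ and $\epsilon_\mu=-1$ otherwise. Write the component of $a_\mu$ orthogonal to $\{a_\nu:\nu\in I\setminus\{\mu\}\}$ as $\sigma_\mu n_\mu$, with $\|n_\mu\|=1$. Neither $\sigma_\mu$ nor $n_\mu$ depends on $\epsilon_\mu$, and $\langle a_\mu,n_\mu\rangle=\sigma_\mu$.

Given $I$, the fields $\xi_\mu=\langle n_\mu,g\rangle$ are standard normal, with correlations $\rho_{\mu\nu}=\langle n_\mu,n_\nu\rangle$. The vectors $n_\mu/\sigma_\mu$ with $\mu\in I$ form the basis dual to $(a_\mu)_{\mu\in I}$. The orthogonal projection onto their span is therefore

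$$\Pi_Ig=\sum_{\mu\in I}\frac{\xi_\mu}{\sigma_\mu}a_\mu .\tag{S5}$$

By Lemma 1 below, we may generate the labels as $y_\mu=\epsilon_\mu\operatorname{sgn}\xi_\mu$. The variable $\zeta_\mu=y_\mu\xi_\mu=\epsilon_\mu|\xi_\mu|$ is standard normal and independent of $\sigma_\mu$. In Eq. (S2) we use the nonnegative trial multipliers

$$\lambda_\mu=\eta(\zeta_\mu,T^\mu)+t(\sigma_\mu^{-1}-1)(\zeta_\mu)_+ .\tag{S6}$$

For $C=\mathbb 1$ these are the exact maximizers. It thus suffices to track the terms that depend on $C$. We write "const" for all others.

Since $\zeta_\mu>0$ with probability $1/2$,

$$\frac2P\,\mathbb E\sum_\mu U(\lambda_\mu,T^\mu)=\text{const}+\overline{G(\sigma)}.\tag{S7}$$

Next, Eq. (S5) gives $z=t\Pi_Ig+d$, where

$$d=\sum_{\mu\in I}f^+(\xi_\mu,T^\mu)a_\mu+\sum_{\mu\notin I}f^-(\xi_\mu,T^\mu)a_\mu,$$

with $f^+(x,T)=p(x,T)+(1-t)x$ and $f^-(x,T)=-q(x,T)$. After averaging over $T$, our choice of $t$ gives $f_1^\pm=\pm q_1$. For $k\ge3$ we have $f_k^+=p_k$ and $f_k^-=-q_k$.

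For any vector $a$ determined by $I$, we have $\mathbb E[\langle a,g\rangle f(\xi_\mu)\mid I]=\langle a,n_\mu\rangle f_1$. Moreover, $\langle\Pi_Ia_\mu,n_\mu\rangle$ equals $\sigma_\mu$ for $\mu\in I$ and zero otherwise. Since $\epsilon_\mu$ and $\sigma_\mu$ are independent,

$$\mathbb E\langle g,d\rangle=0,\qquad\mathbb E\langle\Pi_Ig,d\rangle=\tfrac P2q_1\overline\sigma,\qquad\mathbb E\|\Pi_Ig\|^2=\tfrac P2 .$$

It remains to evaluate $\mathbb E\|d\|^2$. The diagonal terms do not depend on $C$. Terms with $\mu\in I$ and $\nu\notin I$ vanish, because $n_\mu\perp n_\nu$ and the functions are odd. In the remaining terms we average over the independent $T^\mu,T^\nu$ and use $\mathbb E[f(\xi_\mu)f(\xi_\nu)\mid I]=\sum_kf_k^2\rho_{\mu\nu}^k$. Define

$$Q_k^+=\frac1P\,\mathbb E\sum_{\mu,\nu\in I}C_{\mu\nu}\rho_{\mu\nu}^k,\qquad Q_k^-=\frac1P\,\mathbb E\sum_{\mu,\nu\notin I}C_{\mu\nu}\rho_{\mu\nu}^k .$$

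The diagonal contributes $1/2$ to each of these, and Lemma 2 gives $Q_k^++Q_k^-=1$. Consequently,

$$\frac1P\,\mathbb E\|d\|^2=\text{const}+\sum_k\big[(f_k^+)^2-(f_k^-)^2\big]\big(Q_k^+-\tfrac12\big).$$

The $k=1$ term is zero. Collecting terms,

$$\frac1P\,\mathbb E\big[2\langle g,z\rangle-\|z\|^2\big]=\text{const}-tq_1\overline\sigma-\sum_{k\ge3}(p_k^2-q_k^2)\big(Q_k^+-\tfrac12\big).\tag{S8}$$

The sum of Eqs. (S7) and (S8) is a lower bound on $1/\alpha_{cor}$. At $C=\mathbb 1$, where $\sigma_\mu=1$ and $Q_k^+=1/2$, it equals $1/\alpha_M$. Subtracting, and bounding $|Q_k^+-1/2|$ by Lemma 2, proves the claim. ∎

**Lemma 1.** *The labels $y_\mu=\epsilon_\mu\operatorname{sgn}\xi_\mu$ are uniform on $\{\pm1\}^P$ and independent of $\mathbf g$. With these labels, $\Pi_Ig$ is the projection of $g$ onto the cone generated by the $y_\mu a_\mu$.*

This bijection between subsets and sign vectors is classical in the theory of linear complementarity [13]. We include the short argument.

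*Proof.* Fix $g$ outside the null set on which some $\xi_\mu$ vanishes for some $I$. Given any $y$, project $g$ onto the cone generated by the $y_\mu a_\mu$, and let $I$ be the set of positive coefficients. The projection is $\Pi_Ig$, so Eq. (S5) gives $y_\mu\xi_\mu>0$ on $I$. For $\mu\notin I$, optimality gives $0\ge y_\mu\langle a_\mu,g-\Pi_Ig\rangle=y_\mu\sigma_\mu\xi_\mu$. The map $I\mapsto y$ is therefore onto, and hence a bijection, for almost every $g$. ∎

**Lemma 2.** *For odd $k$, we have $Q_k^++Q_k^-=1$ and $|Q_k^+-\frac12|\le\frac12(1-\overline{\sigma^2})$. Moreover, $\overline\sigma\le\omega$.*

*Proof.* Fix $\mu\ne\nu$. Let $b_\mu,b_\nu$ be the normalized components of $a_\mu,a_\nu$ orthogonal to the vectors indexed by $I\setminus\{\mu,\nu\}$, and let $c=\langle b_\mu,b_\nu\rangle$. If neither index is in $I$, then $\rho_{\mu\nu}=c$. If exactly one is, then $\rho_{\mu\nu}=0$. If both are, then

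$$\rho_{\mu\nu}=\frac{\langle b_\mu-cb_\nu,\ b_\nu-cb_\mu\rangle}{1-c^2}=-c .$$

Since $c$ is independent of $(\epsilon_\mu,\epsilon_\nu)$, we obtain $\mathbb E\rho_{\mu\nu}^k=\delta_{\mu\nu}$ for odd $k$. Hence $Q_k^++Q_k^-=P^{-1}\operatorname{tr}C=1$.

Let $J$ be $I$ or its complement. Put $\mathcal T=\sum_{\mu\in J}a_\mu\otimes n_\mu^{\otimes k}$, and let $\mathcal T'$ be obtained by exchanging the first two tensor factors. These tensors have the same norm, so

$$\sum_{\mu,\nu\in J}C_{\mu\nu}\rho_{\mu\nu}^k=\|\mathcal T\|^2\ge\langle\mathcal T,\mathcal T'\rangle=\sum_{\mu,\nu\in J}\langle a_\mu,n_\nu\rangle\langle a_\nu,n_\mu\rangle\rho_{\mu\nu}^{k-1}.$$

If $J=I$, the off-diagonal terms on the right vanish. (For $k=1$, this is a case of Fiedler's inequality [14].) If $J$ is the complement, they equal $\sigma_\mu\sigma_\nu\rho_{\mu\nu}^{k+1}\ge0$. In both cases the sum is at least $\sum_{\mu\in J}\sigma_\mu^2$. Thus $Q_k^\pm\ge\overline{\sigma^2}/2$, which together with $Q_k^++Q_k^-=1$ gives the two-sided bound.

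Finally, let $A$ and $B$ have columns $a_\mu$ and $n_\mu$. We showed that $\mathbb EB^\top B=\mathbb 1$, so $\mathbb EB$ has operator norm at most one. Therefore $P\overline\sigma=\operatorname{tr}(A^\top\mathbb EB)\le\operatorname{tr}C^{1/2}$. ∎

## 2. The Capacity for Correlated Points

**Claim 2.** *For $\mathcal S=\{0\}$, Eq. (4) holds. For each fixed $C$, the two sides of its first inequality differ by $O(\kappa^2)$ as $\kappa\to0$.*

*Proof.* Here $U=\kappa\lambda$. For $x>0$ we have $p(x)=\kappa$, $q(x)=(\kappa-x)_+$, and $m(x)=\min(x,\kappa)$. Thus $p_1=c_0\kappa$ and $G(\sigma)=(1+m_1)p_1(\sigma^{-1}-1)$. Because $\sigma^{-1}-1\ge1-\sigma\ge(1-\sigma^2)/2$, the first inequality in Eq. (4) follows from Claim 1 once we show that

$$\Delta\le m_1p_1+tq_1=p_1^2-q_1^2+q_1.\tag{S9}$$

Suppose first that $\kappa\le1$. The density of $X$ is at most $c_0$, so $\mathbb Eq(X)^2\le c_0\kappa^3/3$. Therefore

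$$\Delta\le\|p\|_\perp^2+\|q\|_\perp^2\le(1+c_0/3)\kappa^2-p_1^2-q_1^2\le p_1^2-q_1^2,$$

where the last step uses $1+c_0/3<1.27<4/\pi$.

Now suppose that $\kappa\ge1$. Since $0\le m'\le1$, Eq. (S1) gives $\|m\|_\perp^2\le1/12$. Also $|v|\le2\kappa$, so Eq. (S3) gives $\Delta\le\kappa/\sqrt3$. The right side of Eq. (S9) is at least

$$m_1p_1+q_1\ge\min(p_1,1)(m_1+q_1)=\min(p_1,1)\,p_1\ge\frac{2\kappa}\pi>\frac\kappa{\sqrt3}.$$

This proves Eq. (S9). The second inequality in Eq. (4) follows from $\overline{\sigma^{-1}}\ge1/\overline\sigma\ge1/\omega$.

For the last assertion, Eq. (S2) shows that $\partial_\kappa D=2\sum_\mu\lambda_\mu$ at the maximizer, and that this derivative is Lipschitz in $\kappa$ with a constant depending only on $C$. At $\kappa=0$, Lemma 1 gives $D=\|\Pi_Ig\|^2$ and $\lambda_\mu=(\zeta_\mu)_+/\sigma_\mu$. Hence $1/\alpha_{cor}=\frac12+c_0\kappa\,\overline{\sigma^{-1}}+O(\kappa^2)$. Subtracting the same expansion at $C=\mathbb 1$ completes the proof. ∎

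## 3. The Nuclear Norm as an Effective Centroid Norm

**Claim 3.** *For $\mathcal S=\{0\}$, Eq. (6) holds. Its middle expression is asymptotic to $1/\alpha_{point}(\hat\kappa)$ as $\hat\kappa\to0$ or $\hat\kappa\to\infty$. Conversely, homogeneous correlations $\psi\in[0,1)$ satisfy*

$$\frac1{\alpha_{cor}(\kappa)}\le\frac1{\alpha_{point}(\kappa/\sqrt{1-\psi})}+\frac1P .$$

*Proof.* First take $z=\theta\,\Pi_Ig$ in Eq. (S2), with $\theta\ge0$ and the labels of Lemma 1. This gives

$$1/\alpha_{cor}\ge\theta-\theta^2/2+\theta c_0\kappa\,\overline{\sigma^{-1}} .$$

Maximizing over $\theta$ and using $\overline{\sigma^{-1}}\ge1/\omega$ yields the first entry of the maximum in Eq. (6).

For the second entry, fix $b>0$ and put $\gamma_\mu=\langle a_\mu,g\rangle$. On the open orthant with sign vector $y$, the strictly concave function $\langle\gamma,x\rangle-\frac12x^\top Cx+b\sum_\mu\log|x_\mu|$ has a unique maximizer $x(y)$. It solves

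$$x_\mu\big[(Cx)_\mu-\gamma_\mu\big]=b,\qquad\mu=1,\dots,P.\tag{S10}$$

Take $\lambda_\mu=|x_\mu(y)|$, so that $z=\sum_\mu x_\mu(y)a_\mu$. Summing Eq. (S10) gives $\|z\|^2=\langle g,z\rangle+bP$, and hence

$$D\ge\langle g,z\rangle-bP+2\kappa\sum_\mu|x_\mu(y)| .$$

By Lemma 3 below, $\mathbb E\langle g,z\rangle=P/2$. By the same lemma and the inequality of arithmetic and geometric means, the average of $|x_\mu(y)|$ over $\mu$ and $y$ is at least

$$\sqrt b\,\exp\big(-\overline{\log\sigma}\big)\ge\sqrt b/\overline\sigma\ge\sqrt b/\omega .$$

Thus $1/\alpha_{cor}\ge\frac12-b+2\hat\kappa\sqrt b$. The supremum over $b$ is $\frac12+\hat\kappa^2$.

Equation (2) gives $1/\alpha_{point}(\hat\kappa)\le1+\hat\kappa^2$. Its third derivative is at most $c_0$, so Taylor's theorem also gives

$$1/\alpha_{point}(\hat\kappa)\le\tfrac12+c_0\hat\kappa+\tfrac12\hat\kappa^2+\tfrac16c_0\hat\kappa^3 .$$

For $\hat\kappa\ge1$, the first bound is at most $\frac43(\frac12+\hat\kappa^2)$. For $\hat\kappa\le1$, the second is at most $\frac43(\frac12+c_0\hat\kappa+\hat\kappa^2/\pi)$. This proves Eq. (6). The asymptotic statements hold because both expressions tend to $1/2$ as $\hat\kappa\to0$ and equal $\hat\kappa^2+O(1)$ as $\hat\kappa\to\infty$.

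Finally, in the homogeneous case take $a_\mu=(\sqrt{1-\psi}\,e_\mu,\sqrt\psi)\in\mathbb R^{P+1}$, where the $e_\mu$ are standard basis vectors. Restricting the last coordinate of $V^0$ to zero in Eq. (1) costs one in expectation. What remains is the uncorrelated problem at margin $\kappa/\sqrt{1-\psi}$. ∎

**Lemma 3.** *For every $b>0$ and almost every $g$, the solutions of Eq. (S10) satisfy*

$$\mathbb E_y\log|x_\mu(y)|=\tfrac12\log b-\mathbb E_I\log\sigma_\mu,\qquad\mathbb E_y\sum_\mu x_\mu(y)a_\mu=\mathbb E_I\Pi_Ig .$$

The system (S10) with $\gamma=0$ also appears in work on polarization inequalities, where weighted sums over its solutions are evaluated by the Euler–Jacobi theorem; see [15] and the references there. Random labels require unweighted averages, which we obtain from resultants.

*Proof.* We use the following properties of the resultant of $n$ homogeneous polynomials in $n$ variables [16]. Up to sign it is symmetric in its arguments. It is multiplicative in each argument, and it equals the determinant for linear forms. Its degree in the coefficients of one polynomial is the product of the degrees of the others. If one polynomial is a coordinate, it equals, up to sign, the resultant of the others with that coordinate set to zero.

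Homogenize Eq. (S10) as $F_\mu=x_\mu[(Cx)_\mu-\gamma_\mu x_0]-bx_0^2$. For $J\subset[P]$ let $R_J=\prod_{I\subset J}\det C_I$, where $C_I$ is a principal submatrix and $\det C_\emptyset=1$. By multiplicativity, the resultant of the restrictions $F_\mu|_{x_0=0}=x_\mu(Cx)_\mu$ is $R_{[P]}\ne0$.

When this resultant is nonzero, Poisson's formula [16, Chap. 3, Theorem 3.4] states that the affine system has exactly $2^P$ complex roots with multiplicity, and that

$$R_{[P]}\prod_{\text{roots}}(x_\mu-\theta)=\pm\operatorname{Res}(F_1,\dots,F_P,\ x_\mu-\theta x_0).\tag{S11}$$

For $b>0$, the roots are therefore exactly the $2^P$ points $x(y)$.

Set $\theta=0$. On $x_\mu=0$ the polynomial $F_\mu$ reduces to $-bx_0^2$, so the right side of Eq. (S11) is $\pm b^{2^{P-1}}R_{[P]\setminus\{\mu\}}^2$. For $\mu\notin I$ we have $\det C_{I\cup\{\mu\}}=\sigma_\mu^2\det C_I$. It follows that

$$\prod_y|x_\mu(y)|=\prod_{I\not\ni\mu}\frac b{\sigma_\mu^2}.$$

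Taking logarithms and dividing by $2^P$ proves the first identity.

Comparing coefficients of $\theta^{2^P-1}$ in Eq. (S11) shows that $\sum_{\text{roots}}x_\mu$ is a polynomial in $(\gamma,b)$. Replacing $(\gamma,b)$ by $(\ell\gamma,\ell^2b)$ multiplies all roots by $\ell$. This polynomial is therefore linear in $\gamma$ and independent of $b$. At $b=0$, the coefficient vectors of the $2^P$ projections $\Pi_Ig$ solve Eq. (S10), and they are distinct for almost every $g$. This proves the second identity. ∎

## 4. The Capacity for Manifolds of General Shape

**Claim 4.** *If $r\le1/2$, then Eq. (7) holds with*

$$c(\mathcal S,\kappa)=\frac{v_1}{10}=\frac{2\,\mathbb E[\,|\zeta|\,\eta(\zeta,T)]-1}{10}.$$

*This constant is positive unless $\kappa=0$ and $\mathcal S=\{0\}$. Equation (8) holds at every radius.*

*Proof.* Suppose that $r\le1/2$. The slope of $\eta$ then lies in $[4/5,1]$ wherever $\eta>0$. On $x>0$, the function $p(x,T)$ is thus nonnegative, nonincreasing, and $\frac15$-Lipschitz. The function $q(x,T)$ starts from the same value and decreases at a rate between $4/5$ and $1$ until it reaches zero. After averaging over $T$, we have on $x>0$

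$$0\le q\le p,\qquad-\tfrac15\le p'\le0,\qquad m(0^+)=0,\qquad-\tfrac15\le m'\le1 .$$

In particular, $t\ge1$, and Eq. (S1) gives $M\equiv\|m\|_\perp^2\le\frac13(\frac35)^2=\frac3{25}$.

We first bound the positive terms in Eq. (S4). For $x>0$ and $\ell\ge0$ we have $\eta(x)+\ell\le\eta(x+\frac54\ell)$, and hence $U'(\eta(x)+\ell)\ge p(x+\frac54\ell,T)$. Put $\Theta=1+\frac54(\sigma^{-1}-1)$. Integrating over $0\le\ell\le(\sigma^{-1}-1)X$ gives

$$G(\sigma)\ge\frac45\int_1^{\Theta}\mathbb E[Xp(\theta X)]\,d\theta .$$

The density of $X$ is decreasing, so a change of variables gives $\mathbb E[Xp(\theta X)]\ge\theta^{-2}p_1$ for $\theta\ge1$. Therefore

$$G(\sigma)\ge p_1\frac{4(1-\sigma)}{5-\sigma}\ge\tfrac12p_1(1-\sigma^2),$$

because $(1+\sigma)(5-\sigma)\le8$ on $[0,1]$. Also $tq_1(1-\sigma)\ge\frac12q_1(1-\sigma^2)$. Claim 1 now yields

$$\frac1{\alpha_{cor}}-\frac1{\alpha_M}\ge\tfrac12(v_1-\Delta)\big(1-\overline{\sigma^2}\big).\tag{S12}$$

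We next bound $\Delta$. Pointwise, $3m^2+v^2=4p^2-4q(p-q)\le4p^2$. Lemma 4 below gives $\mathbb Ep(X)^2\le\frac\pi2p_1^2+\beta p_1$, with $\beta=\sqrt{2\pi}/5$. Subtracting the first Hermite components,

$$3M+\|v\|_\perp^2\le4\beta p_1+(2\pi-4)p_1^2+4p_1q_1-4q_1^2\le4\beta v_1+(2\pi-4)v_1^2 .$$

The last step uses $v_1=p_1+q_1$ and $2\pi-4>2$. By Eq. (S3),

$$\Delta^2\le(2\pi-4)Mv_1^2+M(4\beta v_1-3M)\le\Big[\frac{3(2\pi-4)}{25}+\frac{4\beta^2}3\Big]v_1^2\le0.61\,v_1^2 .$$

Thus $\Delta\le\frac45v_1$. Since $\overline{\sigma^2}\le\overline\sigma\le\omega$, Eq. (S12) implies Eq. (7).

Unless $\kappa=0$ and $\mathcal S=\{0\}$, the quantity $U'(0)=\kappa+\max_{s\in\mathcal S}\langle T,s\rangle$ is positive with positive probability. Then $p(0^+)=\mathbb E\eta(0,T)>0$, and so $v_1>0$.

For Eq. (8), let the $a_\mu$ be the columns of $C^{1/2}$, and take $\lambda_\mu=\eta(y_\mu g_\mu,T^\mu)$ in Eq. (S2). The variables $y_\mu\lambda_\mu$ are independent and centered. Hence $\mathbb E\|z\|^2=P\,\mathbb E\eta^2$ and $\mathbb E\langle g,z\rangle=P\omega\,\mathbb E[\zeta\eta]$. This gives

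$$1/\alpha_{cor}\ge1/\alpha_M-2(1-\omega)\,\mathbb E[\zeta\eta],$$

and $\mathbb E[\zeta\eta]=\mathbb E\eta'\le1$. ∎

**Lemma 4.** *If $f$ is nonnegative, nonincreasing, and $\ell$-Lipschitz on $(0,\infty)$, then $\mathbb Ef(X)^2\le\frac\pi2f_1^2+\sqrt{2\pi}\,\ell f_1$.*

*Proof.* We first show that for $x\ge0$,

$$\Pr(X\le x)-(1-e^{-x^2/2})^2\le xe^{-x^2/2}.\tag{S13}$$

Let $R(x)=e^{x^2/2}\Pr(X>x)=\mathbb Ee^{-xX}$. Then $R'=xR-c_0$, and $R\ge e^{-c_0x}$ by Jensen's inequality. Equation (S13) is equivalent to $2-e^{-x^2/2}-R(x)\le x$, which is an equality at $x=0$. The derivative of the left side is at most

$$c_0+xe^{-x^2/2}\Big(1-e^{-(c_0x-x^2/2)}\Big)\le c_0+e^{-1/2}\,\frac{c_0^2}2<1 .$$

This proves Eq. (S13).

Let $Y,Y'$ be independent with density $xe^{-x^2/2}$ on $x>0$, so that $\mathbb Ef(Y)=\sqrt{\pi/2}\,f_1$. Since $f$ is nonincreasing,

$$\mathbb Ef(\max(Y,Y'))^2\le\mathbb E[f(Y)f(Y')]=\tfrac\pi2f_1^2 .$$

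The left side of Eq. (S13) is the difference between the distribution functions of $X$ and $\max(Y,Y')$. Integration by parts therefore gives

$$\mathbb Ef(X)^2-\mathbb Ef(\max(Y,Y'))^2\le\int_0^\infty2f|f'|\,xe^{-x^2/2}dx\le2\ell\,\mathbb Ef(Y).$$

Adding the last two displays proves the lemma. ∎

## 5. The Probability of Separation

**Claim 5.** *Fix $\mathcal S$ and $\kappa$. Suppose that $1/\alpha_{cor}\ge L(\omega)$ for all $P$ and $C$, where $L$ is continuous and nonincreasing on $(0,1]$. Let $P\to\infty$, with $\limsup\omega\le\omega_*\in(0,1]$ and $\limsup N/P<L(\omega_*)$. If $\kappa>0$, the probability of separation tends to zero. If $\kappa=0$, its upper limit is less than one.*

*Proof.* We use two published inequalities.

The first is Gordon's comparison [17], in the form given in [18, Theorem 3]. Let $W$, $\mathbf g$, and $h$ have independent standard normal entries. For $x$ and $Z$ ranging over compact sets, continuous $\phi$, and real $c$,

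$$\Pr\Big(\min_x\max_Z\big[\langle Z,Wx\rangle+\phi(x,Z)\big]<c\Big)\le2\Pr\Big(\min_x\max_Z\big[\|x\|\langle Z,\mathbf g\rangle+\|Z\|\langle h,x\rangle+\phi(x,Z)\big]\le c\Big).$$

The second is Talagrand's inequality [19]. Let $f$ be a real function of uniform signs, and let $\partial_\mu f$ be its change when the $\mu$th sign is flipped. There is a universal constant $K_0$ such that

$$\operatorname{Var}f\le K_0\sum_\mu\frac{\|\partial_\mu f\|_2^2}{1+\log(\|\partial_\mu f\|_2/\|\partial_\mu f\|_1)} .$$

*Reduction to $D$.* Take the $a_\mu$ in $\mathbb R^P$, and let $W$ be a $P(K+1)\times N$ standard Gaussian matrix whose first $P$ rows form $W_0$. We can generate the centroids as $N^{-1/2}W_0^\top a_\mu$, and the axes as $N^{-1/2}$ times the other rows. The manifolds are then separable exactly when $Wx\in\mathcal F$ for some unit vector $x$. Equivalently,

$$\min_{\|x\|=1}\ \max_{Z\in\mathcal C,\ \|Z\|\le1}\langle Z,\kappa o-Wx\rangle=0 .$$

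Apply Gordon's comparison to $-W$, with $c=1$. By Eq. (S2), the min–max on its right side is at least $\sqrt D-\|h\|$. Hence

$$\Pr(\text{separable}\mid y)\le2\Pr\big(\sqrt D\le\|h\|+1\mid y\big),\qquad h\sim\mathcal N(0,\mathbb 1_N).\tag{S14}$$

For fixed $y$, the quantity $\sqrt D$ is a 1-Lipschitz function of $\mathbf g$, so its conditional variance is at most one. The variance of $\|h\|$ is also at most one.

If $\kappa=0$, then $0\le\mathbb E[D\mid y]\le(K+1)P$. The bound on $\mathbb ED$ therefore gives some $\varepsilon>0$ such that, for large $P$, a fraction at least $\varepsilon$ of the labelings have $\mathbb E[D\mid y]\ge N+\varepsilon P$. For these labelings, the right side of Eq. (S14) tends to zero uniformly. This settles the case $\kappa=0$.

For $\kappa>0$, it suffices to show that $\Pr(D/P\ge L(\omega_*)-\varepsilon)\to1$ for every $\varepsilon>0$.

*Regularization.* Fix a small $\delta>0$. Replace $a_\mu$ by the unit vector $(\sqrt{1-\delta^4}\,a_\mu,\delta^2e_\mu)\in\mathbb R^{2P}$, and replace $g$ by $(g,g')$, with $g'$ an independent standard Gaussian vector. Call the new Gram matrix $C^\delta$ and the new minimum $D^\delta$. Note that $C^\delta\succeq\delta^4\mathbb 1$.

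Let $V$ attain $D$. Multiply $V^0$ by $(1+\delta)/\sqrt{1-\delta^4}$ and each $V^\mu$ by $1+\delta$. For the $P$ new coordinates, use $-g'_\mu$ clipped to $[-\kappa/\delta,\kappa/\delta]$. Every constraint then has value at least $(1+\delta)\kappa-\delta\kappa=\kappa$. Since $\|V\|\le\sqrt D+\|\mathbf g\|$,

$$\sqrt{D^\delta}\le(1+2\delta)\sqrt D+2\delta\|\mathbf g\|+\Big(\sum_\mu(|g'_\mu|-\kappa/\delta)_+^2\Big)^{1/2}.\tag{S15}$$

After division by $\sqrt P$, the last two terms converge in probability to constants that vanish as $\delta\to0$.

*Removal of influential manifolds.* For $J\subset[P]$, let $D_J\le D^\delta$ be the regularized minimum with only the constraints in $J$. Put $f_J(y)=\mathbb E[D_J\mid y]/P$. Because $\|o\|^2\le P\delta^{-4}$, Eq. (S2) gives $0\le f_J\le B$, with $B$ independent of $P$.

Consider the maximizer $\lambda$ in Eq. (S2) for $D_J$, and hold the maximizing points $s^\mu$ fixed. The objective is quadratic in $\lambda_\mu$, with leading coefficient $-(1+\|s^\mu\|^2)$. Setting $\lambda_\mu$ to zero shows that $D_J-D_{J\setminus\{\mu\}}\le(1+r^2)\lambda_\mu^2$. We also have $\delta^4\sum_\mu\lambda_\mu^2\le\|z\|^2\le D_J$. Thus

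$$\sum_{\mu\in J}\big(f_J-f_{J\setminus\{\mu\}}\big)\le B'\equiv(1+r^2)\delta^{-4}B .$$

Starting from $J=[P]$, repeatedly remove an index for which $\mathbb E(f_J-f_{J\setminus\{\mu\}})>P^{-1/2}$. This deterministic procedure stops after at most $B\sqrt P$ steps. Let $f=f_J$ for the final set $J$. Since $f_{J\setminus\{\mu\}}\le f$ and $f_{J\setminus\{\mu\}}$ does not depend on $y_\mu$,

$$\max_\mu\|\partial_\mu f\|_1\le2P^{-1/2},\qquad\sum_\mu\|\partial_\mu f\|_1\le2B' .$$

*Concentration.* In Talagrand's inequality, the indices with $\|\partial_\mu f\|_2\le P^{1/8}\|\partial_\mu f\|_1$ contribute at most $4K_0B'P^{-1/4}$. The others contribute at most $16K_0BB'/\log P$, because $\|\partial_\mu f\|_2^2\le B\|\partial_\mu f\|_1$. Hence $\operatorname{Var}f\to0$. The conditional variance of $\sqrt{D_J}$ is at most one, so $D_J/P-\mathbb Ef\to0$ in probability.

The nuclear norm is subadditive and does not increase when columns are removed. Therefore $\operatorname{tr}(C_J^\delta)^{1/2}\le P(\omega+\delta^2)$. Applying the hypothesis to $C_J^\delta$ and using $|J|/P\to1$ gives

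$$\liminf\mathbb Ef\ge L\big(\min(1,\omega_*+\delta^2)\big).$$

Combine this with $D^\delta\ge D_J$ and Eq. (S15), and choose $\delta$ small in terms of $\varepsilon$. We obtain $\Pr(D/P\ge L(\omega_*)-\varepsilon)\to1$. Equation (S14) completes the proof. ∎
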